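# A Short Proof of the $O(1/k^{1.5})$ Rate of Accelerated Coordinate Descent for Non-separable Composite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aberdam and Beck minimize the sum of a convex quadratic $f$ and a non-separable convex function $g$ by running a monotone accelerated coordinate method on the forward–backward envelope. Their main theorem is an $O(1/k^{1.5})$ bound on the original objective gap at the projected iterates. We give a short, self-contained proof with a slightly better bound. The proof treats the envelope as a Moreau envelope of the whole objective $f+g$ in a suitable metric. This representation supplies every property of the envelope that is needed and replaces the analysis of the proximal gradient step. As a by-product, the rate is shown to hold without bounded level sets.

**Keywords** Coordinate gradient descent · Forward–backward envelope · Moreau envelope · Rate of convergence

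**Mathematics Subject Classification** 90C25 · 65K05

## 1 Introduction

Coordinate descent methods have cheap iterations, but they can stall at a non-optimal point when the objective contains a nonsmooth term that couples the variables. For an objective $F=f+g$ with $f$ convex quadratic, Aberdam and Beck [1] avoid this obstacle by taking the coordinate steps on the forward–backward envelope, a smooth convex function with the same minimizers as $F$. Their main result [1, Theorem 4.3] concerns the iterates projected onto $\operatorname{dom}(g)$: the smallest expected gap in $F$ among the first $K$ of them is $O(1/K^{1.5})$.

The proof in [1] imports three properties of the envelope from [8,13]. It derives an accelerated rate using two auxiliary sequences and Tseng's three-point property, and turns this rate into a bound on the gradient mapping. It then returns to $F$ through a separate analysis of the proximal gradient step, which uses the fixed points of that step, the nonexpansiveness of the prox, the descent lemma for $f$ and the second prox theorem.

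**Main contributions** We prove the same theorem, for the same algorithm, by more elementary means.

- We never split $F$ into $f$ and $g$ after establishing one identity, (3.1) below. It proves the required properties of the envelope and bounds the gap in $F$ by the gradient of the envelope in a single chain of inequalities. The gradient mapping and the four tools just listed are not needed.
- We obtain the accelerated rate by adding two relations whose quadratic terms cancel for each sampled coordinate. No auxiliary sequence or three-point property is involved.
- Separately from this proof, we remove the bounded level set assumption (Sect. 4.3).

The complete argument consists of the proofs of Theorems 3.1, 4.1 and 4.2. It relies only on textbook facts about convex functions and projections.

**Related Work** The forward–backward envelope and its properties, including those in Theorem 3.1(i)–(ii), are known from [8,12,13]. The function minimized in (3.1) is the surrogate functional of Daubechies, Defrise and De Mol [6]. We recall its interpretation as a Moreau regularization in a modified metric, for the Lasso, from Chambolle and Pock [4].

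The potential function in Sect. 4.1 is the usual one for accelerated coordinate methods [7,9,10], and the cancellation is the coupling argument of Allen-Zhu et al. [2]. Summing the decrease over the second half of the iterations is a step we retain from [1]; the device appears in Nesterov [11]. We claim none of these ideas, only the shorter derivation that results from them and the extension in Sect. 4.3.

The closest later work is by Chorobura and Necoara [5]. They use the inequalities in Theorem 3.1(i) to obtain an $O(1/k^2)$ rate for a related method at a different output point, the proximal gradient image of the iterate. That result does not give the theorem of [1] (see Remark 4.2), of which we know no proof other than the original.

## 2 Problem Formulation

We consider

$$\text{(P)}\qquad \min_{x\in\mathbb R^n}\{F(x)\equiv f(x)+g(x)\}$$

under the following standing assumption.

**Assumption 1**

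- $f(x)=\frac12x^TMx+b^Tx$, where $M$ is symmetric and positive semidefinite.
- $g:\mathbb R^n\to(-\infty,\infty]$ is proper, closed and convex.
- The set $X^*$ of minimizers of $F$ is nonempty. The optimal value is denoted by $F^*$.

### 2.1 Notations

The Euclidean norm is $\|\cdot\|$, and $\|x\|_A^2=x^TAx$ for $A\succeq0$. We write $e_i$ for the $i$th unit vector and $\nabla_i$ for the $i$th partial derivative. Fix $\mu>0$ with $\mu\lambda_{\max}(M)<1$, and set

$$\sigma=1-\mu\lambda_{\max}(M)\in(0,1],\qquad B=\frac1\mu I-M\succeq\frac\sigma\mu I .$$

The proximal gradient image of $x$ is

$$T(x)=\operatorname{prox}_{\mu g}(x-\mu\nabla f(x))=\operatorname*{argmin}_u\Big\{g(u)+\frac1{2\mu}\|u-x+\mu\nabla f(x)\|^2\Big\}.$$

When $\operatorname{dom}(g)$ is closed, $P$ denotes the orthogonal projection onto it. Projections onto closed convex sets are nonexpansive [3, Theorem 5.4], so

$$\|P(x)-u\|\le\|x-u\|\qquad\text{for all }x\in\mathbb R^n,\ u\in\operatorname{dom}(g).\tag{2.1}$$

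## 3 The Forward–Backward Envelope

The following function is denoted by $M^\mu_{f,g}$ in [1].

**Definition 3.1** ([13]) The forward–backward envelope of $(f,g)$ is the real-valued function

$$H(x)=f(x)-\frac\mu2\|\nabla f(x)\|^2+\min_u\Big\{g(u)+\frac1{2\mu}\|u-x+\mu\nabla f(x)\|^2\Big\}.$$

**Theorem 3.1** *For every $x\in\mathbb R^n$,*

$$\boxed{H(x)=\min_u\Big\{F(u)+\frac12\|x-u\|_B^2\Big\},}\tag{3.1}$$

*and the minimum is attained at $u=T(x)$. Consequently:*

(i) *$F^*\le F(T(x))\le H(x)\le F(x)$. In particular, $H=F^*$ on $X^*$.*

(ii) *$H$ is convex and differentiable, with $\nabla H(x)=B(x-T(x))$. In particular, $\|x-T(x)\|\le\frac\mu\sigma\|\nabla H(x)\|$.*

*Proof* Expanding the square in Definition 3.1 gives

$$H(x)=\min_u\Big\{f(x)+\langle\nabla f(x),u-x\rangle+g(u)+\frac1{2\mu}\|x-u\|^2\Big\},$$

with minimizer $T(x)$. Since $f$ is quadratic, the first two terms add up to $f(u)-\frac12\|x-u\|_M^2$. This proves (3.1).

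(i) Take $u=T(x)$ and $u=x$ in (3.1).

(ii) By (3.1), $H$ is the partial minimum of a jointly convex function of $(x,u)$, and so is convex. Using the candidate $u=T(x)$ in the formula for $H(x+d)$ gives

$$\varphi(d)\equiv H(x+d)-H(x)-\langle B(x-T(x)),d\rangle\le\tfrac12\|d\|_B^2 .$$

As $\varphi$ is convex and $\varphi(0)=0$, we also have $\varphi(d)\ge-\varphi(-d)\ge-\frac12\|d\|_B^2$. Hence $\varphi(d)=o(\|d\|)$, which is the gradient formula. The last claim follows from $B\succeq\frac\sigma\mu I$. □

## 4 Coordinate Descent Methods

We first show that the method makes $\nabla H$ small, and then that a small $\nabla H$ forces a small gap in $F$.

### 4.1 The Monotone Accelerated Method on the Envelope

Let $L_1,\dots,L_n>0$ be coordinate Lipschitz constants of $\nabla H$, that is,

$$|\nabla_iH(x+se_i)-\nabla_iH(x)|\le L_i|s|\qquad\text{for all }x\in\mathbb R^n,\ s\in\mathbb R,$$

and let $L_{\max}=\max_iL_i$. The method below is [1, Algorithm 2] with uniform sampling, written in terms of $t_k=1/\theta^k$.

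> **Algorithm 1: MACGD-FB**
>
> **Initialization:** $x^0\in\mathbb R^n$, $z^0=x^0$, $t_0=1$.
>
> **General Step** ($k=0,1,2,\dots$):
>
> 1. Draw $i=i_k$ uniformly from $\{1,\dots,n\}$, independently of the past.
> 2. Set $y^k=(1-\frac1{t_k})x^k+\frac1{t_k}z^k$.
> 3. Set $z^{k+1}=z^k-\frac{t_k}{nL_i}\nabla_iH(y^k)e_i$.
> 4. Among the two points $u-\frac1{L_i}\nabla_iH(u)e_i$ with $u\in\{x^k,y^k\}$, let $x^{k+1}$ be one with the smaller value of $H$.
> 5. Set $t_{k+1}=\frac12+\sqrt{\frac14+t_k^2}$.

Put $t_{-1}=0$. By step 5, $t_k^2-t_k=t_{k-1}^2$ and $t_k\ge(k+2)/2$ for all $k\ge0$.

Let $h=H-F^*$. By Theorem 3.1, $h$ is convex, nonnegative and zero on $X^*$. Integrating the Lipschitz condition gives $h(u+se_i)\le h(u)+s\nabla_iH(u)+\frac{L_i}2s^2$. Thus step 4 guarantees, with $i=i_k$,

$$h(x^{k+1})\le h(u)-\frac{(\nabla_iH(u))^2}{2L_i}\qquad\text{for both }u=y^k\text{ and }u=x^k.\tag{4.1}$$

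In particular, $H(x^k)$ is nonincreasing. The next proof uses each case of (4.1) once.

**Theorem 4.1** *Let $x^*\in X^*$ and $r=\|x^0-x^*\|$. For every $K\ge1$ there is a deterministic index $k\in\{1,\dots,K\}$ such that*

$$\mathbb E\,h(x^k)\le\frac{8n^2L_{\max}r^2}{(K+1)^2}\qquad\text{and}\qquad\mathbb E\|\nabla H(x^k)\|\le\frac{4\sqrt2\,n^{1.5}L_{\max}\,r}{(K+1)^{1.5}}.\tag{4.2}$$

*Proof* Define

$$D_k=\frac{n^2}2\sum_{j=1}^nL_j(z_j^k-x_j^*)^2,\qquad V_k=t_{k-1}^2h(x^k)+D_k .$$

Write $t=t_k$, $i=i_k$ and $v=\nabla H(y^k)$. Inequality (4.1) with $u=y^k$ and step 3 give, respectively,

$$t^2h(x^{k+1})\le t^2h(y^k)-\frac{t^2v_i^2}{2L_i},\qquad D_{k+1}=D_k+nt\,v_i(x_i^*-z_i^k)+\frac{t^2v_i^2}{2L_i}.$$

Add these relations, average over $i$ with the past fixed, and apply the convexity of $h$ twice:

$$\begin{aligned}\mathbb E_{i_k}V_{k+1}&\le t^2\Big[h(y^k)+\big\langle v,\tfrac1t(x^*-z^k)\big\rangle\Big]+D_k\\&\le t^2\,h\big((1-\tfrac1t)x^k+\tfrac1tx^*\big)+D_k\\&\le(t^2-t)h(x^k)+D_k=V_k .\end{aligned}$$

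The second line uses $y^k+\frac1t(x^*-z^k)=(1-\frac1t)x^k+\frac1tx^*$. It follows that

$$t_{k-1}^2\,\mathbb E\,h(x^k)\le V_0\le\tfrac12n^2L_{\max}r^2.$$

Let $p=\lceil K/2\rceil$. For every $k\ge p$ we have $t_{k-1}\ge(K+1)/4$, so the first bound in (4.2) holds for all such $k$.

Next, take expectations in (4.1) with $u=x^k$ and sum over $k=p,\dots,K$:

$$\sum_{k=p}^K\mathbb E\|\nabla H(x^k)\|^2\le2nL_{\max}\,\mathbb E\,h(x^p)\le\frac{16n^3L_{\max}^2r^2}{(K+1)^2}.$$

The sum has at least $(K+1)/2$ terms, so one of them is at most $32n^3L_{\max}^2r^2/(K+1)^3$. For this index, the second bound in (4.2) follows from $(\mathbb EY)^2\le\mathbb E[Y^2]$. □

### 4.2 The Rate of Convergence for (P)

**Assumption 2**

(a) The level sets of $F$ are bounded.

(b) The set $\operatorname{dom}(g)$ is closed, and $g$ is $\ell_g$-Lipschitz on it.

As in [1], define $S_\delta=\{x:\|x-x^*\|\le\delta\text{ for all }x^*\in X^*\}$, and let $R$ satisfy

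$$\{x:H(x)\le H(x^0)\}\subseteq S_R.\tag{4.3}$$

This is condition (4.4) of [1]. We can now prove the main result.

**Theorem 4.2** *Suppose that Assumptions 1 and 2 hold, and let $\{x^k\}$ be generated by Algorithm 1. Let $R$ satisfy (4.3), and let $\ell_F$ be a Lipschitz constant of $F$ on $S_R\cap\operatorname{dom}(g)$. Then for every $K\ge1$,*

$$\min_{k=1,\dots,K}\mathbb E\big[F(P(x^k))\big]-F^*\le\frac{\sqrt2\,C}{(K+1)^{1.5}},\qquad C=(\mu\ell_F+R)\frac{4n^{1.5}L_{\max}R}{1-\mu\lambda_{\max}(M)} .$$

*Proof* Let $x$ be any iterate and let $x^*\in X^*$. Theorem 3.1(i) and monotonicity give

$$H(T(x))\le F(T(x))\le H(x)\le H(x^0).$$

Hence $x$ and $T(x)$ lie in $S_R$. So does $P(x)$, by (2.1) applied to the points of $X^*$. Both $T(x)$ and $P(x)$ belong to $\operatorname{dom}(g)$, and therefore

$$\begin{aligned}F(P(x))-F^*&\le\ell_F\|P(x)-T(x)\|+F(T(x))-F^*\\&\le\ell_F\|x-T(x)\|+H(x)-H(x^*)&&\text{by (2.1) and Theorem 3.1(i)}\\&\le\frac{\mu\ell_F}\sigma\|\nabla H(x)\|+\langle\nabla H(x),x-x^*\rangle&&\text{by Theorem 3.1(ii)}\\&\le\frac{\mu\ell_F+R}\sigma\|\nabla H(x)\|&&\text{since }x\in S_R,\ \sigma\le1.\end{aligned}$$

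Take expectations at the index provided by Theorem 4.1, and use $r=\|x^0-x^*\|\le R$. □

Theorem 4.2 contains [1, Theorem 4.3]. That theorem has the same constant $C$, but takes $\ell_F$ over the larger set $S_{2R}$ (where $F$ is finite), requires $K\ge3$, and has $K-2$ in place of $K+1$.

**Remark 4.1** (Existence of $R$ and $\ell_F$) If $H(x)\le\alpha$, then (3.1) gives $F(T(x))\le\alpha$ and $\frac\sigma{2\mu}\|x-T(x)\|^2\le\alpha-F^*$. Under Assumption 2(a), the level sets of $H$ are therefore bounded, as is $X^*$, and so a finite $R$ exists. The quadratic $f$ is Lipschitz on the bounded set $S_R$, so Assumption 2(b) provides a finite $\ell_F$.

**Remark 4.2** (The output point) The proof of Theorem 4.1 and Theorem 3.1(i) give $\mathbb E F(T(x^k))-F^*=O(1/k^2)$, which is the type of bound obtained in [5]. It does not transfer to $P(x^k)$. For $n=1$, $f=0$, $g=|\cdot|$ and $|x|\le\mu$, we have

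$$F(T(x))=0,\qquad H(x)=\frac{x^2}{2\mu},\qquad F(P(x))=|x|.$$

Thus the $O(1/k^2)$ bound on the values of $H$, used alone, yields only $O(1/k)$ at $P(x^k)$. This is why Theorem 4.1 also bounds the gradient.

### 4.3 Unbounded Level Sets

This subsection is not needed for Theorem 4.2. It shows that keeping the quadratic term of (3.1), which was discarded above, makes Assumption 2(a) unnecessary for the rate.

**Theorem 4.3** *Suppose that Assumptions 1 and 2(b) hold, and let $\{x^k\}$ be generated by Algorithm 1. Let $x^*\in X^*$, $r=\|x^0-x^*\|$ and $\ell=\ell_g+\|\nabla f(x^*)\|$. Then for every $K\ge1$,*

$$\min_{k=1,\dots,K}\mathbb E\big[F(P(x^k))\big]-F^*\le\frac{4\sqrt2\,\mu\ell\,n^{1.5}L_{\max}\,r}{\sigma(K+1)^{1.5}}+\frac{16n^2L_{\max}r^2}{\sigma(K+1)^2}.$$

*Proof* Fix $x\in\mathbb R^n$, and put $u=T(x)$ and $d=P(x)-u$. By (2.1), $\|d\|\le\|x-u\|$. Since $-\nabla f(x^*)\in\partial g(x^*)$, we have $\frac12\|u-x^*\|_M^2\le F(u)-F^*$. Expanding $f$ around $u$ then gives

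$$\begin{aligned}F(P(x))-F(u)&\le\ell\|d\|+\langle M(u-x^*),d\rangle+\tfrac12\|d\|_M^2\\&\le\ell\|d\|+\tfrac12\|u-x^*\|_M^2+\|d\|_M^2\\&\le\ell\|x-u\|+F(u)-F^*+\tfrac1\mu\|x-u\|^2 .\end{aligned}$$

By (3.1), $h(x)\ge F(u)-F^*+\frac\sigma{2\mu}\|x-u\|^2$. Together with $\sigma\le1$ and Theorem 3.1(ii), this yields

$$F(P(x))-F^*\le\ell\|x-u\|+2(F(u)-F^*)+\frac1\mu\|x-u\|^2\le\frac{\mu\ell}\sigma\|\nabla H(x)\|+\frac2\sigma h(x).$$

Take expectations at the index provided by Theorem 4.1. □

## 5 Conclusions

When $f$ is quadratic, the forward–backward envelope is a Moreau envelope of $F$ itself. From this viewpoint, the theorem of Aberdam and Beck follows from the identity (3.1), the decrease inequality (4.1) and convexity. The same ingredients show that the $O(1/k^{1.5})$ rate does not require bounded level sets.
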